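# A higher-order Sard theorem for linear perturbations and its applications to multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ be the sum of a $C^\infty$ mapping and a multifunction whose graph is closed and definable in an o-minimal structure (for instance, semialgebraic). We prove that, for almost every linear mapping $L$ and then for *every* $b$, the inclusion $b\in F(x)+Lx$ is metrically regular at all but at most $m$ of its solutions and satisfies a Hölder error bound with exponent $1/(m+1)$ on compact sets. The exponent depends neither on $n$ nor on the degrees of the data, and it is sharp. We apply this to problems with $m$ objectives, each a sum of a smooth and a definable function, a definable feasible set, and a definable pointed closed convex ordering cone with nonempty interior. After almost every linear perturbation of the objectives, the lower Ginchev derivatives of order at most $m+1$ of a scalarization decide weak local Pareto minimality at every feasible point, and every such minimizer is strict of order $m+1$. The order of this test cannot be lowered for any $m$.

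**Keywords** Vector optimization · Higher-order conditions · Ginchev derivatives · Error bounds · Sard's theorem · O-minimal structure

## 1 Introduction

Optimality conditions based on Ginchev directional derivatives [8, 9, 19] contain a free parameter, the order $\nu$. Rahmo, Stasiak and Studniarski [19], for example, give a necessary condition for weakly local Pareto minimizers and a sufficient condition for strict local Pareto minimizers of order $\nu$. Such results do not tell how large $\nu$ has to be, or whether any finite order closes the gap between necessity and sufficiency. Earlier answers to this question are of three kinds:

1. *Worst-case bounds.* For polynomial data, effective Łojasiewicz inequalities bound the order of growth and the order of error bounds [1, 13, 15]. For degree $d$ and $n$ variables, no such bound can be smaller than $d^n$ [13].
2. *Genericity in a space of smooth mappings.* Following Smale [21], Wan [23, 24] showed that local Pareto optimality for a generic smooth mapping is decided by a finite jet; see also [17]. The proof uses jet transversality, and so requires the freedom to perturb derivatives of high order.
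3. *Genericity under linear perturbations.* This is the usual notion in optimization [3, 22], since it preserves the nonlinear part of the problem. Drusvyatskiy, Ioffe and Lewis [6] proved that, for one lower semicontinuous semialgebraic objective and a generic linear perturbation, every local minimizer has quadratic growth.

We give an answer of the third kind for any number $m$ of objectives: the order is $m+1$. The objectives are sums of smooth and definable functions and may be discontinuous. The feasible set is any definable set, and no constraint qualification is needed. The ordering cone is closed, convex, pointed, definable and has nonempty interior, but need not be polyhedral.

The result follows from a theorem on inclusions that involves no ordering. Ioffe's Sard theorem [11] says that a definable multifunction with closed graph is metrically regular over almost every value. It gives no information at the critical values, and weakly Pareto minimal values are always critical. We attach to each solution $x$ of $b\in F(x)+Lx$ an integer, its *defect*. The defect is zero exactly at points of metric regularity, and defect $k$ gives an error bound of order $k+1$. Our main result (Theorem 1) concerns sums $F$ of a smooth mapping and a definable multifunction with closed graph. It states that, for almost every $L$,

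- the defects of all the solutions add up to at most $m$, whatever $b$ is;
- the values $b$ for which they add up to at least $j$ form a set of Hausdorff dimension at most $m-j$.

A linear perturbation does not change derivatives of order two or more, so jet transversality is not available. The closest earlier result is Mather's theorem on generic projections [18], which gives transversality to the so-called modular strata for smooth mappings. It does not cover nonsmooth data, and in high dimensions it does not apply to individual singularity types with moduli. In those dimensions the fibres of a generic projection can have length much larger than the dimension [2]. We borrow Mather's idea that a finite-dimensional space of infinitesimal deformations is forced to be closed under multiplication by the coordinates. We apply it along curves of approximate Lagrange multipliers rather than in the local algebra of the singularity. To our knowledge, Theorem 1 is new in this generality even for smooth mappings.

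The order $m+1$ is sharp for every $m$, both for the error bound and for the optimality test. As an order of growth at minimizers, we prove it sharp only for odd $m$.

Section 2 contains auxiliary facts, and Sect. 3 introduces the defect. The main theorem is proved in Sect. 4 and applied to error bounds in Sect. 5. Section 6 states the multiobjective problem, and Sect. 7 gives the optimality conditions.

## 2 Definable sets and Sard's theorem

We fix an o-minimal structure on the real field and call its sets and mappings *definable*. The reader may read "semialgebraic" throughout. We use the following standard facts [4, 5].

- Sets described by first-order formulas in definable data are definable.
- A definable function on $(0,1)$ has a limit in $[-\infty,\infty]$ at $0$.
- A definable family of nonempty sets has a definable selection.
- For every finite $s$, there are $C^s$ cell decompositions adapted to finitely many given definable sets and mappings.
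- A definable subset of $\mathbb R^d$ either has interior points, or has dimension less than $d$ and is nowhere dense and null. Its dimension equals its Hausdorff dimension.

The first lemma is known (compare [16]); we include the short proof.

**Lemma 1** *Let $U\subset\mathbb R^d$ be open and definable. Let $E\subset U\times(0,\infty)$ be a definable set that contains a segment $\{p\}\times(0,t_p)$, $t_p>0$, for every $p\in U$. Let $\gamma:E\to\mathbb R^N$ be definable, with $\gamma(p,t)\to0$ as $t\to0^+$ for every $p\in U$. Then there is an open definable set $U'\subset U$, with $\dim(U\setminus U')<d$, such that for every $p\in U'$:*

(a) *$\gamma$ is defined and of class $C^1$ on $W\times(0,t_0)$, for some neighborhood $W$ of $p$ and some $t_0>0$;*

(b) *$D_p\gamma(p,t)\to0$ as $t\to0^+$.*

*Proof* Take a $C^1$ cell decomposition adapted to $E$, $\gamma$ and $U\times\{0\}$. Over each open cell in $U$, the band immediately above $t=0$ is contained in $E$. This gives (a) on the union of these open cells.

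Fix a component $\gamma_i$ and a coordinate $p_l$. The limit of $\partial\gamma_i/\partial p_l(p,t)$ as $t\to0^+$ exists in $[-\infty,\infty]$. Suppose that it is nonzero on a set of dimension $d$. By Baire's theorem, there is an integer $\nu$ for which the definable set
$$\{p:\ |\partial\gamma_i/\partial p_l(p,t)|\ge 1/\nu\ \text{ for all } 0<t<1/\nu\}$$
has interior points. Take a short segment $[p,p']$ in its interior, parallel to the $l$-th axis. The mean value theorem gives $|\gamma_i(p',t)-\gamma_i(p,t)|\ge|p'-p|/\nu$ for all small $t$, contrary to $\gamma\to0$. Hence each of these limits is nonzero only on a set of dimension less than $d$. Removing the closures of these sets gives $U'$. $\square$

**Lemma 2** *Let $H$ be a $C^s$ mapping from an open subset of $\mathbb R^a\times\mathbb R^N$ to a Euclidean space, where $s>a$. Put $Z_L:=\{z:H(z,L)=0\}$. For almost every $L\in\mathbb R^N$:*

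(a) *for every $z\in Z_L$, the projection $\ker DH(z,L)\to\mathbb R^N$ is onto;*

(b) *$Z_L$ is a countable union of sets, each contained in a $C^s$ submanifold $Y$ of $\mathbb R^a$ such that $T_zY=\{\dot z:(\dot z,0)\in\ker DH(z,L)\}$ at all points $z$ of that set.*

*Proof* Let $Z^\rho$ be the set of zeros of $H$ at which $DH$ has rank $\rho$. Near a point of $Z^\rho$, choose $\rho$ components of $H$ with independent differentials. Their zero set is a $C^s$ manifold $\tilde Y$ that contains $Z^\rho$ locally, and its tangent space is $\ker DH$ at the points of $Z^\rho$. Countably many such manifolds suffice to cover all the sets $Z^\rho$. Since $\dim\tilde Y-N\le a<s$, Sard's theorem shows that almost every $L$ is a regular value of all the projections $\tilde Y\to\mathbb R^N$. For such $L$ we obtain (a), and also (b) with $Y$ the fibres over $L$. $\square$

We also need Federer's form of Sard's theorem [7, Theorem 3.4.3]. If a $C^s$ mapping on a $C^s$ manifold of dimension at most $a$ has rank at most $\rho$ on a set $Z$, then the image of $Z$ has Hausdorff dimension at most $\rho+a/s$.

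## 3 The defect of a multifunction

All norms are Euclidean, and $\operatorname{dist}(b,\emptyset)=\infty$. The Fréchet normal cone $\hat N_G(z)$ to a set $G$ at $z\in G$ consists of the vectors $\zeta$ with $\langle\zeta,z'-z\rangle\le o(|z'-z|)$ for $z'\in G$. For a multifunction $F:\mathbb R^n\rightrightarrows\mathbb R^m$ with closed graph and $(y,w)\in\operatorname{gph}F$, put
$$\sigma_F(y,w):=\inf\{|\eta|:\ (\eta,-\lambda)\in\hat N_{\operatorname{gph}F}(y,w),\ |\lambda|=1\}\in[0,\infty].$$

**Definition 1** Let $(x,b)\in\operatorname{gph}F$ and let $k\ge0$ be an integer. We say that $F$ satisfies $(K_k)$ at $(x,b)$ if there is $c>0$ such that
$$\sigma_F(y,w)+|w-b|\ \ge\ c\,|y-x|^k\tag{1}$$
for all $(y,w)\in\operatorname{gph}F$ near $(x,b)$, with $0^0:=1$. The *defect* $\kappa_F(x,b)$ is the least such $k$, or $\infty$ if there is none.

**Remark 1** Clearly $(K_k)$ implies $(K_{k+1})$. Condition $(K_0)$ is the coderivative criterion for metric regularity [20, Theorem 9.43]. For a smooth mapping, $\sigma_F(y,F(y))=\min_{|\lambda|=1}|DF(y)^T\lambda|$, and (1) is a strengthened form of Kuo's condition for the sufficiency of the $(k+1)$-jet [14].

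Let $\Phi$ be a multifunction with closed graph and let $P$ be a $C^1$ mapping. The diffeomorphism $(y,v)\mapsto(y,v+P(y))$ takes $\operatorname{gph}\Phi$ onto $\operatorname{gph}(\Phi+P)$. Hence
$$(\eta,-\lambda)\in\hat N_{\operatorname{gph}(\Phi+P)}(y,v+P(y))\iff(\eta-DP(y)^T\lambda,-\lambda)\in\hat N_{\operatorname{gph}\Phi}(y,v).\tag{2}$$

**Lemma 3** *Let $P_1,P_2$ be $C^\infty$ mappings with the same Taylor polynomial of degree $m+1$ at $x$, and let $k\le m$. Then $\Phi+P_1$ satisfies $(K_k)$ at $(x,b)$ if and only if $\Phi+P_2$ does.*

*Proof* By (2), the left-hand sides of (1) at the points $(y,v+P_1(y))$ and $(y,v+P_2(y))$ are either both infinite, or differ by at most
$$\|DP_1(y)-DP_2(y)\|+|P_1(y)-P_2(y)|=O(|y-x|^{m+1}).\qquad\square$$

The next lemma is a standard variational argument.

**Lemma 4** *Let $F$ have closed graph, $(y,w)\in\operatorname{gph}F$, $b'\in\mathbb R^m$, $\rho:=|w-b'|>0$ and $R>0$. Suppose that $\sigma_F(y',w')>2\rho/R$ for all $(y',w')\in\operatorname{gph}F$ with $|y'-y|\le R$ and $|w'-b'|\le\rho$. Then $b'\in F(y')$ for some $y'$ with $|y'-y|\le R$.*

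*Proof* The function $|w'-b'|+\rho R^{-2}|y'-y|^2$ attains its minimum on $\operatorname{gph}F$ at some point $(y',w')$. The minimum is at most $\rho$, so $|y'-y|\le R$ and $|w'-b'|\le\rho$. If $w'\ne b'$, the function is differentiable at this point and its negative gradient is a Fréchet normal to the graph. This gives $\sigma_F(y',w')\le2\rho/R$, a contradiction. $\square$

**Proposition 1** *Let $F$ have closed graph and satisfy $(K_k)$ at $(x,b)$. There are $\varepsilon,C,C'>0$ with the following properties, where $\tau:=|y-x|$.*

(a) *If $(y,w)\in\operatorname{gph}F$, $0<\tau\le\varepsilon$, $|w-b|\le\varepsilon\tau^{k+1}$ and $|b'-b|\le\varepsilon\tau^{k+1}$, then there is $y'\in F^{-1}(b')$ with*
$$|y'-y|\le C\tau^{-k}|w-b'|\le\tau/2.$$

(b) *If $\tau\le\varepsilon$, then $\operatorname{dist}(y,F^{-1}(b))\le C'\operatorname{dist}(b,F(y))^{1/(k+1)}$.*

*Proof* (a) Let $c$ be as in (1), and put $C:=2^{k+3}/c$, $\rho:=|w-b'|$ and $R:=C\tau^{-k}\rho$. We may assume that $\rho>0$. Since $\rho\le2\varepsilon\tau^{k+1}$, we have $R\le\tau/2$ for small $\varepsilon$. The points $(y',w')$ considered in Lemma 4 then satisfy
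$$\tau/2\le|y'-x|\le2\tau,\qquad|w'-b|\le3\varepsilon\tau^{k+1}.$$
For small $\varepsilon$, inequality (1) applies to them and gives
$$\sigma_F(y',w')\ge c2^{-k}\tau^k-3\varepsilon\tau^{k+1}>c2^{-k-2}\tau^k=2\rho/R.$$
Lemma 4 yields $y'$.

(b) Let $\tau>0$ and $\rho:=\operatorname{dist}(b,F(y))$. If $\rho>\varepsilon\tau^{k+1}$, then $\operatorname{dist}(y,F^{-1}(b))\le\tau\le(\rho/\varepsilon)^{1/(k+1)}$. Otherwise apply (a) with $b'=b$ and a nearest point $w\in F(y)$ to $b$. The distance is then at most $C\tau^{-k}\rho\le C\varepsilon^{k/(k+1)}\rho^{1/(k+1)}$. $\square$

## 4 Defects under linear perturbations

**Theorem 1** *Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^m$ have a closed definable graph, and let $h:\mathbb R^n\to\mathbb R^m$ be of class $C^\infty$. For $L\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, put*
$$F_L(x):=\Phi(x)+h(x)+Lx,\qquad\kappa_L(b):=\sum_{x\in F_L^{-1}(b)}\kappa_{F_L}(x,b).$$
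*Then, for almost every $L$:*

(i) *$\kappa_L(b)\le m$ for every $b\in\mathbb R^m$;*

(ii) *for $j=1,\dots,m$, the set $\{b:\kappa_L(b)\ge j\}$ has Hausdorff dimension at most $m-j$.*

*If $h=0$, the exceptional matrices lie in a closed, nowhere dense, definable set.*

In particular, (i) says that every inclusion $b\in F_L(x)$ has at most $m$ solutions at which metric regularity fails.

The proof needs two lemmas. Let $\mathcal P$ be the space of polynomial mappings $\mathbb R^n\to\mathbb R^m$ of degree at most $m+1$. For $0\le k\le m$, consider the definable set
$$B_k:=\{(x,b,P)\in\mathbb R^n\times\mathbb R^m\times\mathcal P:\ b\in\Phi(x)+P(x),\ \ \Phi+P\text{ violates }(K_k)\text{ at }(x,b)\}.$$
A *$k$-arc at $x$* is a pair of definable curves $y(t)\in\mathbb R^n$ and $\lambda(t)\in\mathbb R^m$, defined for small $t>0$, such that $|\lambda(t)|=1$ and $|y(t)-x|\le t$, with $|y(t)-x|=t$ if $k\ge1$.

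**Lemma 5** *For every $s\ge1$, the set $B_k$ is a finite union of $C^s$ submanifolds $M$ with the following property. For every $p=(x,b,P)\in M$ there is a $k$-arc $(y,\lambda)$ at $x$ such that, as $t\to0^+$,*
$$\langle\lambda(t),\dot P(y(t))-\dot b\rangle=o(t^k)\qquad\text{for all }(\dot x,\dot b,\dot P)\in T_pM.\tag{3}$$

*Proof* Let $p=(x,b,P)\in B_k$ and $t>0$. Call a quadruple $(y,r,\eta,\lambda)$ *admissible* for $(p,t)$ if
$$(y,b+r)\in\operatorname{gph}(\Phi+P),\qquad(\eta,-\lambda)\in\hat N_{\operatorname{gph}(\Phi+P)}(y,b+r),\qquad|\lambda|=1,$$
and $|y-x|\le t$, with equality if $k\ge1$. Let $\theta(p,t)$ be the infimum of $|\eta|+|r|$ over the admissible quadruples.

Since $(K_k)$ fails, $\liminf_{t\to0^+}\theta(p,t)/t^k=0$. By definability, $\theta(p,t)$ is finite for all small $t$ and $\theta(p,t)=o(t^k)$. On the set where $\theta$ is finite, choose definably an admissible quadruple with $|\eta|+|r|\le\theta(p,t)+t^{k+1}$. For each $p$ we then have
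$$y(p,t)\to x,\qquad r(p,t)=o(t^k),\qquad\eta(p,t)=o(t^k).\tag{4}$$

Decompose $B_k$ into $C^s$ cells. It suffices to prove (3) on a relatively open definable subset of each cell whose complement in the cell has smaller dimension. Indeed, that complement can be decomposed again, and the process stops after finitely many steps. For a cell of dimension zero there is nothing to prove.

Identify a cell $M$ of positive dimension with an open set by a coordinate projection, and apply Lemma 1 to $\gamma:=(y-x,\ r/t^k)$. Let $p\in U'$. Take a $C^1$ curve in $M$ through $p$ with velocity $(\dot x,\dot b,\dot P)$. For fixed small $t$, denote by $\dot y(t)$ and $\dot r(t)$ the derivatives of $y(\cdot,t)$ and $r(\cdot,t)$ along this curve. Lemma 1 gives
$$\dot y(t)\to\dot x,\qquad\dot r(t)=o(t^k).\tag{5}$$

Keep $t$ fixed and let the parameter move along the curve in both directions. The point $(y,\ b+r-P(y))$ then traces a $C^1$ curve in $\operatorname{gph}\Phi$. By (2), the vector $(\eta-DP(y)^T\lambda,-\lambda)$ is a Fréchet normal to $\operatorname{gph}\Phi$ at the initial point. It is therefore orthogonal to the velocity:
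$$\langle\eta-DP(y)^T\lambda,\dot y\rangle-\langle\lambda,\ \dot b+\dot r-\dot P(y)-DP(y)\dot y\rangle=0.$$
The terms containing $DP(y)$ cancel, and we obtain
$$\langle\lambda,\dot P(y)-\dot b\rangle=\langle\lambda,\dot r\rangle-\langle\eta,\dot y\rangle.$$
By (4) and (5), the right-hand side is $o(t^k)$. $\square$

The second lemma explains why linear perturbations are enough. If each of them can be compensated by a shift of $b$, then iterating the compensation reaches all orders.

**Lemma 6** *Let $x_1,\dots,x_\ell\in\mathbb R^n$ be distinct, let $(y_i,\lambda_i)$ be a $k_i$-arc at $x_i$, and put $j:=\sum_i(k_i+1)$. Suppose that for every $\dot L\in\mathbb R^{m\times n}$ there is $\dot b\in\mathbb R^m$ such that*
$$\langle\lambda_i(t),\dot Ly_i(t)-\dot b\rangle=o(t^{k_i}),\qquad i=1,\dots,\ell.\tag{6}$$
*Then the subspace*
$$V:=\{v\in\mathbb R^m:\ \langle\lambda_i(t),v\rangle=o(t^{k_i})\text{ for all }i\}$$
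*has codimension at least $j$. In particular, $j\le m$.*

*Proof* By definability, the limits $\bar\lambda_i:=\lim\lambda_i(t)$ exist. So do the limits $\omega_i:=\lim(y_i(t)-x_i)/t$ for those $i$ with $k_i\ge1$. All of these are unit vectors.

Choose $v_0\in\mathbb R^m$ with $\langle\bar\lambda_i,v_0\rangle\ne0$ for all $i$. Choose $u\in\mathbb R^n$ such that the numbers $\langle u,x_i\rangle$ are distinct and $\langle u,\omega_i\rangle\ne0$ whenever $k_i\ge1$. Recursively, let $v_{l+1}$ be a vector $\dot b$ that corresponds in (6) to $\dot L=v_lu^T$. Then
$$\langle\lambda_i(t),v_{l+1}\rangle=\langle u,y_i(t)\rangle\langle\lambda_i(t),v_l\rangle+o(t^{k_i}).$$
Since the curves $y_i$ are bounded, induction gives
$$\langle\lambda_i(t),v_l\rangle=\langle u,y_i(t)\rangle^l\,\langle\lambda_i(t),v_0\rangle+o(t^{k_i}).\tag{7}$$

Suppose that $\sum_{l=0}^{j-1}c_lv_l\in V$, and put $\pi(z):=\sum_{l=0}^{j-1}c_lz^l$. By (7) and the choice of $v_0$,
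$$\pi(\langle u,y_i(t)\rangle)=o(t^{k_i})\qquad\text{for all }i.$$
If $k_i=0$, this means that $\pi(\langle u,x_i\rangle)=0$. If $k_i\ge1$, then $\langle u,y_i(t)\rangle-\langle u,x_i\rangle\sim\langle u,\omega_i\rangle t$, so $\langle u,x_i\rangle$ is a root of $\pi$ of multiplicity at least $k_i+1$.

Thus $\pi$ has at least $j$ roots counted with multiplicity, while its degree is less than $j$. Hence $\pi=0$, and $v_0,\dots,v_{j-1}$ are linearly independent modulo $V$. $\square$

*Proof of Theorem 1* Let $h_x\in\mathcal P$ be the Taylor polynomial of $h$ at $x$ of degree $m+1$. The mapping $x\mapsto h_x$ is smooth. Its derivative in a direction $\dot x$ is the polynomial
$$\dot h_x(y)=\frac1{(m+1)!}D^{m+2}h(x)[\dot x,y-x,\dots,y-x]=O(|y-x|^{m+1}),\tag{8}$$
because the remaining terms telescope.

Put $a:=(m+1)n+m$ and fix an integer $s>a$. Decompose $B_0,\dots,B_m$ as in Lemma 5.

Suppose that $\kappa_L(b)\ge j$, where $1\le j\le m+1$. Then there are distinct points $x_1,\dots,x_\ell\in F_L^{-1}(b)$ and integers $k_i\ge0$ such that
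$$k_i+1\le\kappa_{F_L}(x_i,b),\qquad\sum_{i=1}^\ell(k_i+1)=j.$$
In particular, $\ell\le m+1$ and $k_i\le m$. By Lemma 3,
$$(x_i,\ b,\ h_{x_i}+L)\in M_i,\qquad i=1,\dots,\ell,\tag{9}$$
where $M_i$ is one of the manifolds into which $B_{k_i}$ was decomposed. There are finitely many choices of $\ell$, $(k_i)$ and $(M_i)$, and we fix one of them.

Write $z:=(x_1,\dots,x_\ell,b)$, where the $x_i$ are distinct. Each $M_i$ is locally the zero set of a $C^s$ submersion. Hence the set of pairs $(z,L)$ satisfying (9) is covered by countably many open sets, on each of which (9) takes the form $H(z,L)=0$ with $H$ of class $C^s$. At a zero of $H$, the kernel of $DH$ consists of the vectors $(\dot x_1,\dots,\dot x_\ell,\dot b,\dot L)$ such that
$$(\dot x_i,\ \dot b,\ \dot h_{x_i}+\dot L)\text{ is tangent to }M_i\text{ for all }i.\tag{10}$$

Let $L$ satisfy the conclusions of Lemma 2 for all these mappings $H$; almost every $L$ does. Let $H(z,L)=0$, and let $(y_i,\lambda_i)$ be the arcs that Lemma 5 assigns to the points (9). By (8),
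$$\dot h_{x_i}(y_i(t))=O(t^{m+1})=o(t^{k_i}).$$
Therefore (3) and (10) show that (6) holds for every vector in $\ker DH(z,L)$. By Lemma 2(a), every $\dot L$ occurs in such a vector. Lemma 6 now gives
$$j\le m,\qquad\dim V\le m-j.$$
The case $j=m+1$ is thus impossible, which proves (i).

Next, if a vector in $\ker DH(z,L)$ has $\dot L=0$, then (6) shows that its component $\dot b$ belongs to $V$. Consequently, on each manifold $Y$ of Lemma 2(b), the projection $z\mapsto b$ has rank at most $m-j$ at the points of the corresponding subset of $Z_L$. By Federer's theorem, for almost every $L$ the set $\{b:\kappa_L(b)\ge j\}$ has Hausdorff dimension at most $m-j+a/s$. Letting $s$ run through all integers greater than $a$, we obtain (ii).

Finally, let $h=0$. The sets $\{(L,b):\kappa_L(b)\ge j\}$ are definable, and so is the set of $L$ violating (i) or (ii). This set is null, so its closure is nowhere dense. $\square$

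## 5 Error bounds

**Theorem 2** *Under the assumptions of Theorem 1, the following holds for almost every $L$. For every $b$ with $F_L^{-1}(b)\ne\emptyset$ and every compact set $K\subset\mathbb R^n$, there is $C>0$ such that*
$$\operatorname{dist}(y,F_L^{-1}(b))\le C\operatorname{dist}(b,F_L(y))^{1/(m+1)}\qquad\text{for all }y\in K.\tag{11}$$
*For $\nu=1,\dots,m$, the exponent can be replaced by $1/\nu$ for all $b$ outside a set of Hausdorff dimension at most $m-\nu$.*

*Proof* By Theorem 1, it suffices to prove the estimate with exponent $1/\nu$ when $\kappa_L(b)\le\nu-1$, for $1\le\nu\le m+1$. In this case $(K_{\nu-1})$ holds at every solution. Proposition 1(b) gives the estimate on finitely many open sets that cover $K\cap F_L^{-1}(b)$. On the rest of $K$, the left-hand side is bounded, and $\operatorname{dist}(b,F_L(y))$ is bounded away from zero because the graph is closed. $\square$

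**Remark 2** Let $X_0\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be closed definable sets, and let $g$ be the sum of a continuous definable mapping and a $C^\infty$ mapping. Theorem 2 applies to the constraint system
$$x\in X_0,\qquad b-g(x)-Lx\in D.$$
For $y\in X_0$, the residual in (11) is $\operatorname{dist}(b-g(y)-Ly,D)$. The constraints that define $X_0$ are not perturbed and do not affect the exponent.

The following example, which is the normal form of a Morin singularity, shows that the numbers in Theorems 1 and 2 are the best possible.

**Example 1** Let $n=m$, $x=(z,t)\in\mathbb R^{m-1}\times\mathbb R$, and
$$f_L(x):=\Big(z,\ t^{m+1}+\sum_{i=1}^{m-1}z_it^i\Big)+Lx.$$
For small $L$, let $z'$ denote the first $m-1$ components of $f_L$. Then $(z',t)$ are linear coordinates on $\mathbb R^m$, in which $f_L=(z',g_L(z',t))$. Here $g_L$ is affine in $z'$ and is a monic polynomial of degree $m+1$ in $t$.

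For $L=0$, the mapping $(\partial_tg_L,\dots,\partial_t^mg_L)$ vanishes at the origin and has an invertible derivative there. By the implicit function theorem, for every small $L$ it has a nondegenerate zero $\bar x=(\bar z',\bar t)$, which tends to $0$ as $L\to0$. Thus
$$f_L(\bar z',t)-f_L(\bar x)=(0,\ (t-\bar t)^{m+1}).\tag{12}$$
For $b=f_L(\bar x)$, the only solution of $f_L(x)=b$ is $\bar x$. By (12), the exponent in (11) cannot be increased for any $L$ in a neighborhood of $0$.

Similarly, let $1\le j\le m$. The conditions $\partial_tg_L=\dots=\partial_t^jg_L=0\ne\partial_t^{j+1}g_L$ define near $\bar x$ a nonempty manifold of dimension $m-j$. The kernel of $Df_L$ is spanned by $\partial_t$, which is not tangent to this manifold, so its image has dimension $m-j$. At its points no error bound of order less than $j+1$ holds, and the defect is at least $j$ by Proposition 1(b). Hence the dimension in Theorem 1(ii) is attained.

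## 6 Multiobjective optimization

We consider the problems
$$\min\{f_L(x):x\in S\},\qquad f_L(x):=f(x)+h(x)+Lx,\tag{13}$$
under the following standing assumptions:

- $S\subset\mathbb R^n$ and $f:S\to\mathbb R^m$ are definable;
- $h:\mathbb R^n\to\mathbb R^m$ is of class $C^\infty$;
- $\mathbb R^m$ is ordered by a definable pointed closed convex cone $Q$ with nonempty interior.

We assume neither that $f$ is continuous nor that $S$ is closed. Every polyhedral cone is definable.

**Definition 2** [12, 19] A point $\bar x\in S$ is

(a) a *weakly local Pareto minimizer* for (13) if $f_L(x)-f_L(\bar x)\notin-\operatorname{int}Q$ for all $x\in S$ near $\bar x$;

(b) a *strict local Pareto minimizer of order $\nu$* for (13) if there is $\alpha>0$ such that $\operatorname{dist}(f_L(x)-f_L(\bar x),-Q)\ge\alpha|x-\bar x|^\nu$ for all $x\in S$ near $\bar x$.

Fix $e\in\operatorname{int}Q$ and let
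$$\xi(w):=\min\{\alpha\in\mathbb R:\ w\in\alpha e-Q\}$$
be the Gerstewitz functional [10]. It is Lipschitz and $Q$-monotone, and it satisfies $\xi(\alpha e)=\alpha$. It is negative exactly on $-\operatorname{int}Q$. Moreover, $\max\{\xi(w),0\}$ lies between two positive multiples of $\operatorname{dist}(w,-Q)$. If $Q=\{w:Aw\ge0\}$ as in [19], with nonzero rows $a_i^T$, then $\xi(w)=\max_i a_i^Tw/a_i^Te$.

For $\bar x\in S$, put
$$\varphi(x):=\xi(f_L(x)-f_L(\bar x))\quad(x\in S),\qquad\varphi(x):=\infty\quad(x\notin S).$$
The lower Ginchev derivatives [8] of $\varphi$ in a direction $u\ne0$ are
$$\varphi_-^{(k)}(\bar x;u):=\liminf_{(t,u')\to(0^+,u)}\frac{k!}{t^k}\Big(\varphi(\bar x+tu')-\sum_{i=0}^{k-1}\frac{t^i}{i!}\varphi_-^{(i)}(\bar x;u)\Big),\qquad k=0,1,\dots,$$
each being defined when the preceding ones are finite.

**Definition 3** A unit vector $u$ is *positive* (respectively, *negative*) *by order $\nu$* if, for some $k\in\{0,\dots,\nu\}$, the derivatives $\varphi_-^{(i)}(\bar x;u)$ with $i<k$ vanish and $\varphi_-^{(k)}(\bar x;u)$ is positive (respectively, negative).

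For $\nu\ge1$, put
$$\Delta_\nu(\bar x):=\liminf_{x\to\bar x,\ x\ne\bar x}\frac{\varphi(x)}{|x-\bar x|^\nu}.$$
The next proposition is a form of Ginchev's conditions [8, 9].

**Proposition 2**

(a) *Every unit vector is positive by order $\nu$ if and only if $\Delta_\nu(\bar x)>0$. This holds if and only if $\bar x$ is a strict local Pareto minimizer of order $\nu$.*

(b) *Some unit vector is negative by order $\nu$ if and only if $\Delta_\nu(\bar x)<0$. In this case $\bar x$ is not a weakly local Pareto minimizer.*

*Proof* Let $d_k(u):=\liminf_{(t,u')\to(0^+,u)}t^{-k}\varphi(\bar x+tu')$. If the derivatives of order less than $k$ vanish, then $\varphi_-^{(k)}(\bar x;u)=k!\,d_k(u)$. If $d_k(u)\ne0$ and $k\le\nu$, then $d_\nu(u)$ has the same sign as $d_k(u)$. Hence $u$ is positive or negative by order $\nu$ exactly when $d_\nu(u)$ is positive or negative, respectively.

By the compactness of the unit sphere, $\Delta_\nu(\bar x)=\min_{|u|=1}d_\nu(u)$. The remaining assertions follow from the properties of $\xi$. $\square$

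Thus the test of order $\nu$ is inconclusive at $\bar x$ exactly when $\Delta_\nu(\bar x)=0$.

**Remark 3** We take the maximum of the components before differentiating, whereas the derivatives in [19] are taken componentwise. The order of these operations matters. For $(x_1+x_2^2,\,-x_1+x_2^2)$ and $Q=\mathbb R^2_+$, the origin is a strict minimizer of order two. Nevertheless, the second-order lower Ginchev derivatives of both components in the direction $(0,1)$ equal $-\infty$.

## 7 Necessary and sufficient optimality conditions

**Theorem 3** *Under the standing assumptions of Sect. 6, the following statements hold for almost every $L\in\mathbb R^{m\times n}$.*

(i) *$\Delta_{m+1}(\bar x)\ne0$ for every $\bar x\in S$. That is, at every feasible point either all unit vectors are positive by order $m+1$, or some unit vector is negative by order $m+1$.*

(ii) *For every $\bar x\in S$, the following are equivalent:*

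- *$\bar x$ is a weakly local Pareto minimizer;*
- *no unit vector is negative by order $m+1$;*
- *every unit vector is positive by order $m+1$;*
- *$\bar x$ is a strict local Pareto minimizer of order $m+1$.*

(iii) *If $x_1,\dots,x_\ell$ are distinct weakly local Pareto minimizers with the same value of $f_L$, then they are strict of some integer orders $\nu_i\ge2$ with $\sum_i(\nu_i-1)\le m$. In particular, $\ell\le m$.*

(iv) *For $\nu=1,\dots,m$, the values of $f_L$ at the points $\bar x\in S$ with $\Delta_\nu(\bar x)=0$ form a set of Hausdorff dimension at most $m-\nu$.*

*If $h=0$, these statements hold for all $L$ in a dense open definable set.*

*Proof* Let $\Phi$ be the multifunction whose graph is the closure of $\{(x,f(x)+q):x\in S,\ q\in Q\}$. This graph is definable. The graph of $F_L=\Phi+h+L$ is the closure of
$$E_L:=\{(x,f_L(x)+q):x\in S,\ q\in Q\}.$$
Let $L$ satisfy the conclusions of Theorem 1. Fix $\bar x\in S$, and put $b:=f_L(\bar x)$ and $k:=\kappa_{F_L}(\bar x,b)\le m$.

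We shall use the following observation:
$$\text{if }\beta>0\text{ and }b-\beta e\in F_L(y'),\text{ then }\varphi(y'')<-\beta/2\text{ for points }y''\text{ arbitrarily close to }y'.\tag{14}$$
Indeed, take $(y'',w'')\in E_L$ close to $(y',b-\beta e)$. By monotonicity, $\varphi(y'')\le\xi(w''-b)$, and the right-hand side is close to $-\beta$.

*Step 1: $\Delta_{k+1}(\bar x)\ne0$.* Suppose the contrary. Then there is a sequence of points $y\in S\setminus\{\bar x\}$ with $\tau:=|y-\bar x|\to0$ and $|\varphi(y)|=o(\tau^{k+1})$. By the definition of $\xi$,
$$w:=b+\varphi(y)e\in f_L(y)+Q\subset F_L(y).$$
Let $\varepsilon$ be as in Proposition 1, and put $\beta:=\varepsilon\tau^{k+1}/|e|$. For small $\tau$, Proposition 1(a) with $b':=b-\beta e$ gives a point $y'$ such that $|y'-y|\le\tau/2$ and $b'\in F_L(y')$. By (14), there is $y''$ with
$$0<|y''-\bar x|\le2\tau,\qquad\varphi(y'')<-\frac{\varepsilon\,\tau^{k+1}}{2|e|}.$$
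Hence $\Delta_{k+1}(\bar x)\le-2^{-k-2}\varepsilon/|e|<0$, a contradiction.

*Step 2: if $\bar x$ is a weakly local Pareto minimizer, then $k\ge1$.* If $k=0$, then $\sigma_{F_L}$ is bounded away from zero near $(\bar x,b)$. Fix a small $R>0$. For sufficiently small $\beta>0$, Lemma 4 with $(y,w)=(\bar x,b)$ gives $b-\beta e\in F_L(y')$ for some $y'$ with $|y'-\bar x|\le R$. By (14), $\varphi$ takes negative values arbitrarily close to $\bar x$. So $\bar x$ is not a weakly local Pareto minimizer.

*Step 3: conclusion.* For $\nu\ge k+1$, the number $\Delta_\nu(\bar x)$ is nonzero and has the same sign as $\Delta_{k+1}(\bar x)$. Since $k\le m$, this proves (i). Statement (ii) follows from (i) and Proposition 2.

By Steps 1 and 2, a weakly local Pareto minimizer is strict of order $k+1\ge2$. Together with Theorem 1(i), this gives (iii).

If $\Delta_\nu(\bar x)=0$, then $k\ge\nu$, and so $\kappa_L(b)\ge\nu$. Hence (iv) follows from Theorem 1(ii). The last assertion is inherited from Theorem 1. $\square$

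For $m=1$, part (ii) recovers the generic quadratic growth established in [6]. The final example shows that the order $m+1$ of the test is needed for every $m$ and every cone $Q$, even in unconstrained polynomial problems.

**Example 2** Since $Q$ is closed and pointed, we can choose coordinates $w=(w',w_m)$ in $\mathbb R^m$ such that $e=(0,1)$ and
$$Q\subset\{w:\ w_m\ge\gamma|w'|\}$$
for some $\gamma>0$. Then $\xi(w)\ge w_m+\gamma|w'|$.

Let $S=\mathbb R^m$, and take $f_L$ and $\bar x$ from Example 1. For small $L$, we have $|\nabla_{z'}g_L|\le\gamma/2$ near $\bar x$. Together with (12), this gives
$$\varphi(z',t)\ge(t-\bar t)^{m+1}+\tfrac\gamma2|z'-\bar z'|\quad\text{near }\bar x,\qquad\varphi(\bar z',t)=(t-\bar t)^{m+1}.$$
Therefore $\Delta_1(\bar x)=\dots=\Delta_m(\bar x)=0$ for every $L$ in a neighborhood of $0$, and all tests of order at most $m$ are inconclusive. If $m$ is odd, then $\bar x$ is a strict local Pareto minimizer of order $m+1$ and of no smaller order. If $m$ is even, then $\bar x$ is not a weakly local Pareto minimizer, and this is first detected at order $m+1$.

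**Remark 4** For even $m$, we have not determined whether the order of growth in the last item of Theorem 3(ii) can be reduced to $m$. The perturbation of all the objectives cannot be dispensed with. Indeed, for $Q=\mathbb R^2_+$, the origin is a strict minimizer of $(x^{2N},cx)$ of order exactly $2N$, whatever the value of $c$.
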